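# Duality gaps and nonlinear multipliers for nonanticipative duals of chance-constrained set covering

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the basic and quantile-based Lagrangian duals of Ahmed, Luedtke, Song and Xie on chance-constrained set covering with $n$ binary variables, nonnegative costs and $N$ equiprobable scenarios, of which $k$ may be violated. Both duals were stated to be exact for this class. We show that they are not: their worst-case ratios are exactly $N$ and $N-k$. We then allow nonlinear multipliers from a function space fixed before the scenarios are known. Suppose that scenarios have a bounded number of rows, that $n\le N\le 2^n$, and that $0\le\delta\le1$. The least degree of polynomial multipliers that always brings the quantile-based dual within a factor $1+\delta$ of the optimum is then of order
$$\min\{\sqrt{n\log N},\ (n/\delta)^{1/4}(\log N)^{3/4}\}.$$
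Every function space with this guarantee has dimension at least exponential in the same quantity. In particular, we show that the smallest space that closes the gap has dimension $2^{\Theta(\sqrt{n\log N})}$. For at most $n$ single-row scenarios, spaces of dimension $2^{o(n^{1/4}/\sqrt{\log n})}$ improve the worst-case ratio of this dual by at most a constant factor.

**Mathematics Subject Classification** 90C15 · 90C10 · 90C46 · 68Q17

## 1 Introduction

This paper concerns the chance-constrained set covering problem
$$v^*=\min\Big\{c^\top x:\ x\in\{0,1\}^n,\ \sum_{i=1}^N\mathbb I(x\in X^i)\ge N-k\Big\}.\tag{1}$$
The standing assumptions are: (i) the $N$ scenarios are equiprobable, and $k=\lfloor\epsilon N\rfloor$ for a risk level $\epsilon\in[0,1)$; (ii) $c\ge0$; (iii) scenario $i$ is a collection $\mathcal R_i$ of nonempty subsets of $[n]=\{1,\dots,n\}$, called *rows*, and
$$X^i=\{x\in\{0,1\}^n:\ x(R)\ge1\ \ \forall R\in\mathcal R_i\},\qquad x(R):=\sum_{j\in R}x_j.$$
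We identify binary vectors with their supports, and $\log$ is to base two.

Chance-constrained set covering was studied in [3,6]. Ahmed, Luedtke, Song and Xie [2] adapted dual decomposition [9] to chance constraints. Their basic dual $v_1^{LD}$ gives each scenario a copy of $x$ and dualizes the equations that link the copies. Their quantile-based dual $v_2^{LD}$ also imposes a common objective level on every copy. Proposition 4 of [2] states that both duals are exact for (1). For covering problems with continuous variables, approximation ratios of $k+1$ were later obtained in [4,11].

Several recent works strengthen dual decomposition by dualizing nonlinear functions of the copies. For tree-structured binary programs, Cifuentes, Dey and Xu [10] show that using all monomials in the shared variables closes the gap. They also bound the gap at lower degrees for packing and covering problems. Zhang and Jiang [21] give a generalized dual decomposition that applies to chance constraints. Angulo and Dey [5] use the threshold degree of the Minsky–Papert function to prove lower bounds for nonlinear encodings on a covering instance.

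Here we show that the duals of [2] do have a gap on (1), and we determine how much nonlinearity is needed to reduce or remove it. When the number of rows is unrestricted, no multiplier space of subexponential dimension improves their worst-case ratios, for fixed $N$ and $k$. When each scenario has a bounded number of rows and $n\le N\le2^n$, the quantile-based dual is governed by
$$\Delta(n,N,\delta):=\min\Big\{\sqrt{n\log N},\ (n/\delta)^{1/4}(\log N)^{3/4}\Big\},\qquad 0\le\delta\le1,\tag{2}$$
where the second term is $+\infty$ for $\delta=0$. Degree $\Theta(\Delta)$ is necessary and sufficient for ratio $1+\delta$, and every other multiplier space with this guarantee has dimension $2^{\Omega(\Delta)}$. Thus a degree of about $n^{1/4}$ gives any fixed accuracy when $N$ is polynomial in $n$, while exactness takes about $n^{1/2}$. These results concern multiplier spaces chosen before the scenarios are seen. They measure the strength of the bounds, not the time to compute them.

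Our tools come from the approximation of Boolean functions. The degree needed to approximate a single covering row is classical [7,13,15], as is the corresponding approximate rank [1,16]. A row that is hard to approximate need not cause a duality gap, however, as the exponent $1/4$ shows. The main work is to construct instances in which all rows defeat the multipliers simultaneously under a cost budget. We build on Špalek's dual polynomial [19], and we use Sherstov's pattern matrix method [17] to pass from polynomials to arbitrary spaces.

Section 2 defines the lifted duals and gives a counterexample to exactness. Section 3 determines the worst-case ratios with unrestricted rows. Section 4 constructs accurate multiplier spaces, Section 5 proves the corresponding lower bounds, and Section 6 concludes.

## 2 Lifted Lagrangian dual bounds

### 2.1 Definition and primal characterization

A *lifting* is a linear space $\mathcal F$ of real functions on $\{0,1\}^n$ that contains all affine functions. An example is the space $\mathcal P_d$ of polynomials of degree at most $d$, for $d\ge1$. We dualize the constraints $f(x^1)=\dots=f(x^N)$ for all $f\in\mathcal F$. The multipliers form the set
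$$\Lambda=\Big\{(f_1,\dots,f_N)\in\mathcal F^N:\ \sum_i f_i=0\Big\}.$$

Let $S_y=\{x\in\{0,1\}^n:c^\top x\le y\}$. Let $W$ be the set of tuples $(x^1,\dots,x^N)$ of binary vectors with $x^i\in X^i$ for at least $N-k$ indices, and let $W(y)=W\cap S_y^N$. Define
$$v_1(\mathcal F)=\max_{f\in\Lambda}\ \min_W\ \sum_i\Big(\frac1Nc^\top x^i+f_i(x^i)\Big),$$
$$v_2(\mathcal F)=\min\Big\{y:\ \min_{W(y)}\sum_i f_i(x^i)\le0\ \ \forall f\in\Lambda\Big\},$$
where a minimum over the empty set is $+\infty$. The bounds of [2] are $v_1^{LD}=v_1(\mathcal P_1)$ and $v_2^{LD}=v_2(\mathcal P_1)$. For every lifting, the inner problems split into single-scenario subproblems followed by a selection of scenarios.

Probability distributions $\mu_1,\dots,\mu_N$ on $\{0,1\}^n$ *agree on* $\mathcal F$ if $\mathbb E_{\mu_i}f$ is independent of $i$ for every $f\in\mathcal F$. They form an *$\mathcal F$-feasible family* if, in addition, $\sum_i\mu_i(X^i)\ge N-k$.

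**Lemma 1** *The bound $v_1(\mathcal F)$ is the minimum of $\mathbb E_{\mu_1}c^\top x$ over all $\mathcal F$-feasible families. The bound $v_2(\mathcal F)$ is the least $y$ for which some $\mathcal F$-feasible family is supported on $S_y$.*

*Proof* By linear programming duality, $v_1(\mathcal F)$ is the least expected average cost of a distribution on $W$ whose marginals agree on $\mathcal F$. Likewise, the condition defining $v_2(\mathcal F)$ holds exactly when such a distribution exists on $W(y)$. The marginals of such a distribution form an $\mathcal F$-feasible family, and they all have the same expected cost.

Conversely, take an $\mathcal F$-feasible family. The vector $(\mu_i(X^i))_i$ lies in the integral polytope $\{z\in[0,1]^N:\sum_i z_i\ge N-k\}$. It is therefore the mean of a random binary vector $\zeta$ with at least $N-k$ ones. Draw $x^i$ from $\mu_i$ conditioned on $X^i$ if $\zeta_i=1$, and conditioned on its complement otherwise. This gives a distribution on $W$ with marginals $\mu_i$. □

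It follows that $v_1(\mathcal F)\le v_2(\mathcal F)\le v^*$, and that both bounds are nondecreasing in $\mathcal F$.

### 2.2 A duality gap for set covering

Let $v^C(M)$ be the value of the big-M formulation when the scenario indicators are relaxed and $x$ remains binary. Theorem 3 of [2] asserts that $v_1^{LD}\ge v^C(M)$ whenever the convex hull of the feasible region of this relaxation has an interior point. Proposition 4 of [2] deduces exactness for set covering. Both statements fail for binary $x$.

*Example 1* Take a unit-cost variable for each vertex of the complete graph $K_6$, and a scenario $x_u+x_v\ge1$ for each of its 15 edges. Let $\epsilon=0.1$, so that $k=1$. With $M=1$, the relaxation has the constraints
$$z_{uv}\le x_u+x_v,\qquad \sum_{uv}z_{uv}\ge13.5,\qquad z\in[0,1]^{15},\qquad x\in\{0,1\}^6.$$
Three vertices cover 12 edges and four vertices cover 14, so $v^C(M)=v^*=4$. Every $x$ with at least five ones is feasible together with every $z\in[0,1]^{15}$ of sum at least $13.5$. Hence the convex hull is full-dimensional.

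For each edge, choose three vertices that include exactly one of its ends. Put probability $1/2$ on this set and $1/2$ on its complement. Both sets cover the edge, and the mean is $(1/2,\dots,1/2)$. Lemma 1 gives
$$v_1^{LD}\le v_2^{LD}\le3<4=v^C(M)=v^*.$$

The reason is that dualization convexifies each scenario separately, and an intersection of convex hulls can be larger than the convex hull of the intersection. The example does not affect the comparison in [2] for convex problems.

*Remark 1* No lifting repairs the basic dual. Let $c_1=1$ and let every scenario require $x_1\ge1$. Give each $\mu_i$ mass $k/N$ at the origin and the rest at the first unit vector. Then $v_1(\mathcal F)\le1-k/N$ for every $\mathcal F$, while $v^*=1$. Sections 4 and 5 therefore treat only the quantile-based dual.

## 3 Strength of the dual bounds with unrestricted rows

Let $\eta_i=\min\{c^\top x:x\in X^i\}$, indexed so that $\eta_1\le\dots\le\eta_N$. The quantile bound is $v^Q=\eta_{N-k}$, and $v^Q\le v_2^{LD}$ by [2, Theorem 5]. We first record the guarantees that do hold. Part (iii) is the usual greedy analysis of partial covering (cf. [18]).

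**Proposition 1** *Every instance of (1) satisfies:*

*(i) $v^*\le(N-k)v^Q\le(N-k)v_2^{LD}$;*

*(ii) $v^*\le Nv_1^{LD}$;*

*(iii) $v^*\le(1+\ln N)v_2^{LD}$, if every scenario has a single row.*

*Proof* Put $s=N-k$. The union of optimal solutions of the first $s$ scenarios is feasible. Thus $v^*\le\sum_{i\le s}\eta_i$, which gives (i).

For (ii), take any $v>v_1^{LD}$ and a $\mathcal P_1$-feasible family of expected cost at most $v$. Let $z_i=\mu_i(X^i)$ and $a_i=\max\{1,\eta_i/v\}$. Then $z_i\le1/a_i$. Since $\sum_i z_i\ge s$,
$$\sum_{i\le s}(a_i-1)\le a_s\sum_{i\le s}\Big(1-\frac1{a_i}\Big)\le a_s\sum_{i>s}\frac1{a_i}\le k.$$
Hence $v^*\le v\sum_{i\le s}a_i\le Nv$.

For (iii), let $y=v_2^{LD}$, and let $\bar x$ be the common mean of a $\mathcal P_1$-feasible family on $S_y$. Then $c^\top\bar x\le y$, and $c_j\le y$ whenever $\bar x_j>0$. The row $R_i$ of scenario $i$ satisfies $\bar x(R_i)\ge\mu_i(X^i)$.

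Suppose that a partial solution leaves $k+r$ rows uncovered, with $r\ge1$, and let $u_j$ count those that contain $j$. The values $\mu_i(X^i)$ of these rows sum to at least $r$, so $\sum_j u_j\bar x_j\ge r$. Some $j$ with $u_j\bar x_j>0$ therefore has $c_j\le yu_j/r$, and hence $c_j\le y\min\{u_j,r\}/r$. Adding such variables until the solution is feasible costs at most $y\sum_{r=1}^s1/r$. □

Parts (i) and (ii) are tight, and they remain so for every lifting of subexponential dimension.

**Theorem 1** *Fix integers $0\le k<N$ and $\tau\in(0,1)$. There is $\beta>0$ such that, for all large $n$ and every lifting with $\dim\mathcal F\le2^{\beta n}$, some unit-cost instance of (1) satisfies $v^*>0$ and*
$$v^*\ge(1-\tau)N\,v_1(\mathcal F),\qquad v^*\ge(1-\tau)(N-k)\,v_2(\mathcal F).$$
*The number of rows of this instance is not restricted.*

*Proof* Let $\gamma=\tau/N$, $q=\lceil4^{1/\gamma}\rceil$ and $y=\lfloor n/q\rfloor$. Form $y$ disjoint blocks of $q$ variables, and consider the $q^y$ sets with one variable from each block. Each such set shares more than $\gamma y$ variables with at most $2^yq^{(1-\gamma)y}$ of them. Greedy selection gives at least $q^{\gamma y}/2^y\ge2^y$ sets whose pairwise intersections have size at most $\gamma y$.

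Let $D=\dim\mathcal F$, and map these sets to $\mathbb R^D$ by evaluating a basis of $\mathcal F$. Tverberg's theorem [20] says that any $(N-1)(D+1)+1$ points of $\mathbb R^D$ can be split into $N$ parts whose convex hulls have a common point. For $\beta=1/(2q)$ and large $n$ there are enough points. We obtain disjoint families $U_1,\dots,U_N$ of the selected sets, and distributions $\mu_i$ on $U_i$ that agree on $\mathcal F$.

Let the rows of scenario $i$ be all sets that meet every member of $U_i$. Then $x\in X^i$ exactly when $x$ contains a member of $U_i$. Lemma 1 gives $v_2(\mathcal F)\le y$. Mixing each $\mu_i$ with mass $k/N$ at the origin gives $v_1(\mathcal F)\le y(N-k)/N$. Finally, a feasible solution contains $s=N-k$ distinct selected sets, so
$$v^*\ge sy-\binom s2\gamma y\ge(1-\tau)sy.\qquad\square$$

## 4 Accurate liftings for scenarios with few rows

Call a lifting *$\delta$-accurate for $(n,N,m)$* if $v^*\le(1+\delta)v_2(\mathcal F)$ for every instance of (1) with $n$ variables, at most $N$ scenarios and at most $m$ rows per scenario. The cost vector and the risk level are arbitrary.

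We use the following known approximation result [7,13].

**Fact 1** *There is an absolute constant $C_0$ with the following property. For all positive integers $w$ and $L$, some real polynomial $p$ of degree at most $\min\{w,C_0\sqrt{wL}\}$ satisfies $|p(s)-\mathbb I(s=0)|\le2^{-L}$ for $s=0,1,\dots,w$.*

The next lemma turns approximation into a bound on the gap. It depends on the objective level being imposed on every copy.

**Lemma 2** *Let $y=v_2(\mathcal F)$, and let $Y^i\supseteq X^i$ for each scenario $i$. Suppose that for each $i$ some $f_i\in\mathcal F$ satisfies $|f_i(x)-\mathbb I(x\in Y^i)|\le1/(4N)$ on $S_y$. Then some $x\in S_y$ lies in at least $N-k$ of the sets $Y^i$.*

*Proof* Take an $\mathcal F$-feasible family on $S_y$. Since $\mathbb E_{\mu_1}f_i=\mathbb E_{\mu_i}f_i$,
$$\mathbb E_{\mu_1}\sum_i\mathbb I(x\in Y^i)\ge\sum_i\mu_i(Y^i)-\frac12\ge N-k-\frac12.$$
The sum inside the expectation is an integer, so it is at least $N-k$ at some point of $S_y$. □

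### 4.1 Polynomial multipliers

**Theorem 2** *Fix $m$. For $N\ge2$ and $0\le\delta\le1$, there is $d=O(\Delta(n,N,\delta))$ such that $\mathcal P_d$ is $\delta$-accurate for $(n,N,m)$. The implied constant depends only on $m$.*

*Proof* Let $w=n$ if $\delta=0$, and otherwise let
$$w=\min\Big\{n,\ \Big\lceil\sqrt{2n(1+2\ln(mN))/\delta}\,\Big\rceil\Big\}.$$
Let $L=m+\lceil\log N\rceil+3$ and $d=\lceil C_0\sqrt{mwL}\rceil$, so that $d=O(\Delta)$. Given an instance, put $y=v_2(\mathcal P_d)$. Call a row $R$ *crowded* if $x(R)>w$ for some $x\in S_y$.

(i) *Some set $H$ of cost at most $\delta y$ covers all crowded rows.* If $w=n$, no row is crowded. Otherwise call a variable *cheap* if its cost is at most $2y/w$. A member of $S_y$ has fewer than $w/2$ variables that are not cheap, so each crowded row contains more than $w/2$ cheap variables.

In any collection of crowded rows, some cheap variable therefore covers at least a fraction $w/(2n)$. There are at most $mN$ rows, so greedy selection covers all crowded rows with at most $1+(2n/w)\ln(mN)$ cheap variables. Their cost is at most
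$$\frac{2ny\,(1+2\ln(mN))}{w^2}\le\delta y.$$

(ii) *The remaining rows can be approximated.* Obtain $Y^i$ from $X^i$ by deleting the crowded rows. For a set $J$ of the remaining rows of scenario $i$, let $R_J$ be their union. By inclusion–exclusion,
$$\mathbb I(x\in Y^i)=\sum_J(-1)^{|J|}\,\mathbb I(x(R_J)=0).\tag{3}$$
We have $x(R_J)\le mw$ on $S_y$. Take $p$ from Fact 1 with parameters $mw$ and $L$, and replace each indicator on the right of (3) by $p(x(R_J))$. The result lies in $\mathcal P_d$, and its error on $S_y$ is at most $2^{m-L}\le1/(8N)$.

Lemma 2 now gives a point $x\in S_y$ that lies in all but at most $k$ of the sets $Y^i$. The set $x\cup H$ is feasible for (1) and costs at most $(1+\delta)y$. □

### 4.2 A smaller exact lifting

The dimension of $\mathcal P_d$ is at most $(n+1)^d$. For $\delta=0$, a random projection removes the factor $\log n$ from the exponent. This use of projections is standard in the study of approximate rank (cf. [14]).

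**Theorem 3** *Fix $m$. For $2\le N\le2^n$, some lifting of dimension $2^{O(\sqrt{n\log N})}$ is $0$-accurate for $(n,N,m)$.*

*Proof* Let $L=m+\lceil\log N\rceil+3$. Take $p$ from Fact 1 with parameters $n$ and $L$, and let $d\in[n]$ be its degree. Write $p(s)=\sum_{l\le d}a_l\binom sl$. In the multilinear expansion of $p(x_1+\dots+x_n)$, the monomial indexed by $A\subseteq[n]$ has coefficient $a_{|A|}$.

The $\ell_1$ norm of the multilinear coefficients is submultiplicative. Interpolate $p$ at $0,t,\dots,dt$, where $t=\lfloor n/d\rfloor\ge n/(2d)$. At these points $|p|\le2$, and each factor $x_1+\dots+x_n-jt$ has norm at most $2n$. The Lagrange formula and $d!\ge(d/3)^d$ give
$$\sum_l|a_l|\binom nl\le2\sum_{j=0}^d\frac{(2n/t)^d}{j!\,(d-j)!}\le\frac{2(8d)^d}{d!}\le2\cdot24^d=:K.$$

For $R\subseteq[n]$ and $x\in\{0,1\}^n$, define vectors indexed by the sets $A$ of size at most $d$:
$$u_R(A)=\operatorname{sign}(a_{|A|})\sqrt{|a_{|A|}|}\ \mathbb I(A\subseteq R),\qquad u'_x(A)=\sqrt{|a_{|A|}|}\ \mathbb I(A\subseteq x).$$
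Their squared norms are at most $K$, and $\langle u_R,u'_x\rangle=p(x(R))$.

We use the Johnson–Lindenstrauss lemma [12] in the following form. Given $M$ vectors of norm at most one and $\tau\in(0,1)$, some linear map $G$ into dimension $O(\tau^{-2}\log M)$ changes every pairwise inner product by at most $\tau$. Apply it to our $2^{n+1}$ vectors, scaled by $K^{-1/2}$, with $\tau=2^{-L}/K$.

Let $\mathcal F$ be spanned by the affine functions and the coordinates of $x\mapsto Gu'_x$. Its dimension is $O(n4^LK^2)=2^{O(\sqrt{n\log N})}$. For every $R$, the function $x\mapsto\langle Gu_R,Gu'_x\rangle$ lies in $\mathcal F$ and is within $2^{1-L}$ of $\mathbb I(x(R)=0)$. By (3) with $Y^i=X^i$, every scenario indicator is within $2^{m+1-L}\le1/(4N)$ of a member of $\mathcal F$. Lemma 2 completes the proof. □

## 5 Lower bounds for scenarios with a single row

We first construct two distributions with equal low-order moments, one with a small mean and the other with no mass at zero. We then turn them into random assignments, and encode the assignments as solutions of a covering problem.

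### 5.1 Two distributions with equal moments

The first lemma modifies Špalek's construction [19], which uses the squares and the number 2 as nodes. One further node makes the first absolute moment bounded.

**Lemma 3** *There is an absolute constant $B\ge1$ such that, for every integer $r\ge2$, some $\psi:\{0,\dots,r^2\}\to\mathbb R$ satisfies*
$$\psi(0)=1,\qquad\sum_s\psi(s)s^j=0\quad(0\le j\le r),\qquad\sum_s s\,|\psi(s)|\le B.$$

*Proof* Let $U=\{j^2:0\le j\le r\}\cup\{2,3\}$ and $Q(s)=\prod_{u\in U\setminus\{s\}}(s-u)$. Put $\psi(s)=Q(0)/Q(s)$ on $U$, and $\psi=0$ elsewhere. For a polynomial $p$, the sum $\sum_{s\in U}p(s)/Q(s)$ is the coefficient of degree $r+2$ in its interpolant on $U$. This gives the moment conditions.

We have $|Q(0)|=6(r!)^2$. For $1\le j\le r$,
$$|Q(j^2)|=\tfrac12\,|j^2-2|\,|j^2-3|\,(r+j)!\,(r-j)!.$$
Since $(r+j)!\,(r-j)!\ge(r!)^2$,
$$\sum_{j=1}^r j^2|\psi(j^2)|\le\sum_{j\ge1}\frac{12j^2}{|j^2-2|\,|j^2-3|}<\infty.$$
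For $s\in\{2,3\}$,
$$|Q(s)|=s\prod_{j=1}^r|j^2-s|\ge s\,(r!)^2\prod_{j\ge2}(1-3/j^2).$$
The infinite product is positive, so $\psi(2)$ and $\psi(3)$ are also bounded independently of $r$. □

We now raise the number of matched moments by taking products, as is usual for dual polynomials (cf. [8]). The construction must also keep the mean small and all probabilities nonnegative.

**Lemma 4** *Let $r,C\ge2$ and $h\ge1$ be integers. There are distributions $\pi$ on $\{0,\dots,r^2\}$ and $\pi'$ on $\{0,\dots,r^2\}^{hC}$ such that:*

*(i) $\pi(0)>0$, and $\pi$ has mean at most $B/C$;*

*(ii) $\pi'$ gives no mass to the zero vector;*

*(iii) $\pi'$ and $\pi^{\otimes hC}$ have the same moments of total degree at most $hr$.*

*Proof* Write $\mathbf 1_0$ for the unit mass at the origin, in any dimension. Let $\sigma=\mathbf 1_0-\psi/C$ and $\alpha=\sigma(0)=1-1/C$. Then $\sigma$ and $\mathbf 1_0$ have the same moments up to degree $r$. In particular, $\|\sigma\|_1\ge1$, so $\pi=|\sigma|/\|\sigma\|_1$ satisfies (i).

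Define
$$\Psi=\frac{\mathbf 1_0-\sigma^{\otimes C}}{1-\alpha^C}.$$
Then $\Psi(0)=1$, and all moments of $\Psi$ of total degree at most $r$ vanish. Since $\alpha^C\le1/2$, at every point we have
$$|\Psi|\le\frac{|\sigma|^{\otimes C}}{\alpha^C}=\frac{\pi^{\otimes C}}{\pi(0)^C}.$$
Consequently
$$\pi':=\pi^{\otimes hC}-\pi(0)^{hC}\,\Psi^{\otimes h}$$
is nonnegative and vanishes at the origin. A monomial of total degree at most $hr$ has degree at most $r$ in one of the $h$ groups of coordinates, so its moment under $\Psi^{\otimes h}$ is zero. This proves (iii). The constant monomial shows that $\pi'$ has total mass one. □

### 5.2 Random assignments

Fix positive integers $h,C,r,g,T$ with
$$r\ge2,\qquad T\ge2r^2,\qquad C\ge128B\max\{1,g/T\},\tag{4}$$
and put $\ell=2hC$ and $d=hr$.

There are $g$ *clients* and $2\ell$ *pools* of $T$ *items* each. Let $I=[2\ell]\times[T]$ be the set of items. An *assignment* is a map $\omega:I\to\{0,1,\dots,g\}$, where $\omega_b=0$ means that item $b$ is idle. A *request* is a pair $(a,E)$ consisting of a client $a\in[g]$ and a set $E$ of $\ell$ pools. It is *served* if some item from a pool in $E$ is assigned to $a$.

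Serving all requests takes at least $g(\ell+1)$ items, because each client needs an item in at least $\ell+1$ pools. The next proposition shows that this cannot be detected by looking at $d$ items at a time.

**Proposition 2** *Under (4), there are distributions $\nu$ and $\nu_{a,E}$ on assignments, one for each request, such that:*

*(i) under $\nu$, the expected number of items that are not idle is at most $g\ell/4$;*

*(ii) under $\nu_{a,E}$, request $(a,E)$ is unserved with probability at most $4^{-\ell}$;*

*(iii) $\nu$ and $\nu_{a,E}$ have the same marginal on every set of at most $d$ items.*

*Proof* Take $\pi$ and $\pi'$ from Lemma 4. Define $\nu$ independently in each pool. Draw counts $(s_1,\dots,s_g)$ from $\pi^{\otimes g}$, conditioned on $\sum_a s_a\le T$. Then choose uniformly among the assignments of the pool that give $s_a$ items to each client $a$.

The conditioning does not increase the mean of the total count, which is therefore at most $gB/C$. Summing over the $2\ell$ pools gives (i).

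Fix a request $(a,E)$. Draw an assignment from $\nu$ and reveal the items of every client other than $a$. Call the remaining items *free*, and call a pool *good* if it has at least $T/2$ free items. By Markov's inequality and (4), a pool fails to be good with probability at most $2gB/(CT)\le1/64$. The pools are independent, so
$$\mathbb P(E\text{ contains fewer than }\ell/2\text{ good pools})\le2^\ell\,64^{-\ell/2}=4^{-\ell}.\tag{5}$$

Given the revealed information, the pools remain independent. In a pool with $F$ free items, the probability that client $a$ receives a specified set of $s$ of them is proportional to $\pi(s)\,s!\,(F-s)!$, and hence to $\pi(s)/\binom Fs$. In a good pool $F\ge r^2$. Its count for client $a$ therefore has distribution exactly $\pi$, and the assigned set is uniform given its size.

To obtain $\nu_{a,E}$, leave the assignment unchanged if $E$ has fewer than $\ell/2=hC$ good pools. Otherwise select the first $hC$ good pools of $E$ and redraw their free items as follows. Draw a vector of counts from $\pi'$, give client $a$ independent uniform subsets of these sizes, and leave the other free items of these pools idle. The count vector is never zero, so (5) gives (ii).

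For (iii), condition on the revealed information and on the assignment outside the selected pools. The indicator of an event determined by at most $d$ items is then a multilinear polynomial of degree at most $d$ in the variables $\mathbb I(\omega_b=a)$, where $b$ ranges over the free items of the selected pools.

Let selected pool $e$ have $F_e$ free items and count $s_e$. Given the counts, a monomial with $j_e$ items from each pool $e$ has expectation
$$\prod_e\binom{s_e}{j_e}\Big/\binom{F_e}{j_e}.$$
This is a polynomial of total degree at most $d=hr$ in the counts. By Lemma 4(iii), redrawing does not change its mean. □

### 5.3 The covering instances

Identify $\{0,\dots,g\}$ with the group $\Gamma=\mathbb Z_{g+1}$, and put
$$y_0=4\ell T,\qquad n_0=y_0(g+1),\qquad N_0=y_0+g\binom{2\ell}{\ell},\qquad k=g+\frac{g\ell}2.$$
Let $n\ge n_0$, and give all variables unit cost. Label $n_0$ of them as $x_{b,t,s}$, with $b\in I$, $t\in\{1,2\}$ and $s\in\Gamma$. The other variables appear in no row.

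A *key* specifies $t_b\in\{1,2\}$ and $u_b\in\Gamma$ for each item $b$. Its instance has the following $N_0$ single-row scenarios, of which $k$ may be violated:
$$\sum_{s\in\Gamma}x_{b,\,3-t_b,\,s}\ge1,\qquad b\in I,\tag{6a}$$
$$x_{b,\,t_b,\,u_b}\ge1,\qquad b\in I,\tag{6b}$$
$$\sum_{b\in E\times[T]}x_{b,\,t_b,\,u_b+a}\ge1,\qquad (a,E)\text{ a request}.\tag{6c}$$
The selectors $t_b$ and shifts $u_b$, and the Fourier estimate below, adapt the pattern matrix method [17].

**Proposition 3** *Assume (4) and $n\ge n_0$.*

*(i) For every key, $v^*\ge(1+g/(8T))\,y_0$.*

*(ii) For every key, $v_2(\mathcal P_d)\le y_0$.*

*(iii) For every lifting with $\dim\mathcal F\le2^d/(4N_0^5)$, there is a key for which $v_2(\mathcal F)\le y_0$.*

*Proof* (i) Each of the $y_0$ rows (6a) and (6b) is disjoint from all other rows. Rows (6c) of different clients are also disjoint, and covering those of one client takes at least $\ell+1$ variables. A feasible solution can be extended to cover all rows by adding at most $k$ variables. Hence
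$$v^*\ge y_0+g(\ell+1)-k=y_0+\frac{g\ell}2=\Big(1+\frac g{8T}\Big)y_0.$$

(ii) Let $\Omega$ consist of the vectors with exactly one nonzero variable in each block $(b,t)$, and with all unlabeled variables zero. This set lies in $S_{y_0}$ and does not depend on the key. We identify it with $\Gamma^{I\times\{1,2\}}$.

Encode an assignment $\omega$ as a random point of $\Omega$. Give block $(b,t_b)$ the value $u_b+\omega_b$, and give the other blocks independent uniform values. This point always satisfies (6a). It satisfies (6b) exactly when $b$ is idle, and (6c) exactly when the request is served.

Let $\nu_i=\nu_{a,E}$ if scenario $i$ is the row of request $(a,E)$, and let $\nu_i=\nu$ otherwise. Let $\mu$ and $\mu_i$ be the encodings of $\nu$ and $\nu_i$. By Proposition 2,
$$\sum_i\big(1-\mu_i(X^i)\big)\le\frac{g\ell}4+g\binom{2\ell}{\ell}4^{-\ell}\le\frac{g\ell}4+g\le k-1.\tag{7}$$
A monomial of degree at most $d$ involves at most $d$ items, so the $\mu_i$ agree on $\mathcal P_d$. Lemma 1 gives (ii).

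(iii) We first find a key for which the $\mu_i$ nearly agree on $\mathcal F$. Write $\partial_if=\mathbb E_\mu f-\mathbb E_{\mu_i}f$, and let $\|f\|$ be the $L^2$ norm under the uniform distribution on $\Omega$. We claim that, for a uniformly random key and every fixed $f$ and $i$,
$$\mathbb E_{\rm key}(\partial_if)^2\le4\cdot2^{-d}\,\|f\|^2.\tag{8}$$

Expand $f=\sum_\chi\hat f(\chi)\chi$ in the characters of $\Omega$. The *support* of $\chi$ is the set of blocks on which it is nontrivial. Call $\chi$ *visible* if its support lies in $\{(b,t_b):b\in I\}$. If $\chi$ is not visible, the uniform blocks give $\partial_i\chi=0$.

For fixed selectors, the visible characters $\chi$ correspond bijectively to the characters $\chi'$ of $\Gamma^I$, and
$$\partial_i\chi=\chi'(u)\,\big(\mathbb E_\nu\chi'-\mathbb E_{\nu_i}\chi'\big).$$
The last factor has modulus at most 2. By Proposition 2(iii), it vanishes when the support has size at most $d$. Orthogonality of characters in $u$ now gives
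$$\mathbb E_u(\partial_if)^2\le4\sum_{\chi\text{ visible},\ |\operatorname{supp}\chi|>d}|\hat f(\chi)|^2.$$
A character with support larger than $d$ is visible with probability at most $2^{-d}$. Averaging over the selectors and using Parseval's identity proves (8).

Let $D=\dim\mathcal F$. Sum (8) over all scenarios and over an orthonormal basis of $\mathcal F|_\Omega$. For some key the sum is at most $4N_0D2^{-d}$. Fix this key. By the Cauchy–Schwarz inequality and the assumption on $D$,
$$|\partial_if|\le\sqrt{4N_0D2^{-d}}\,\|f\|\le N_0^{-2}\|f\|\qquad\text{for all }i\text{ and all }f\in\mathcal F.\tag{9}$$

It remains to obtain exact agreement, for which we use the slack in (7). Let $\theta\ge0$ be the minimum of $\sum_i(1-\tilde\mu_i(X^i))$ over distributions $\tilde\mu_1,\dots,\tilde\mu_{N_0}$ on $\Omega$ that agree on $\mathcal F$. This linear program is feasible, and duality gives
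$$\theta=\max_{f\in\Lambda}\ \sum_i\min_{x\in\Omega}\big(\mathbb I(x\notin X^i)-f_i(x)\big).$$
Take an optimal $f$, and add the $i$th minimum to $f_i$ as a constant. The resulting functions $f_i\in\mathcal F$ satisfy
$$f_i(x)\le\mathbb I(x\notin X^i),\qquad\sum_i f_i(x)=\theta,\qquad x\in\Omega.$$
Each is at most 1 and their sum is nonnegative, so $|f_i|\le N_0$ on $\Omega$. By (7) and (9),
$$\theta=\sum_i\mathbb E_\mu f_i\le\sum_i\mathbb E_{\mu_i}f_i+N_0\cdot N_0^{-2}\cdot N_0\le k.$$
Thus some $\mathcal F$-feasible family is supported on $\Omega\subseteq S_{y_0}$. □

### 5.4 Degree and dimension of accurate liftings

**Theorem 4** *There is an absolute constant $\beta>0$ such that the following holds for all large $n$, all $N$ with $n\le N\le2^n$, and all $\delta\in[0,1]$. Let $\Delta=\Delta(n,N,\delta)$. Suppose that a lifting $\mathcal F$ either consists of polynomials of degree at most $\beta\Delta$, or has dimension at most $2^{\beta\Delta}$. Then some unit-cost instance with at most $N$ single-row scenarios satisfies*
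$$v^*>(1+\delta)\,v_2(\mathcal F).$$

*Proof* Put $L=\log N$ and $w=\min\{n,\sqrt{nL/\delta}\}$, with $w=n$ if $\delta=0$. Then
$$\Delta=\sqrt{wL},\qquad L\le\sqrt{nL}\le w\le n,\qquad\delta w^2\le nL.$$
In particular, $\Delta\ge L$ and $\Delta\ge n^{1/4}$.

Let $C=\lceil1152B\rceil$, and let $0<\gamma\le1/(16C)$ be a constant to be fixed below. Choose
$$h=\lfloor\gamma^2L\rfloor,\quad\ell=2hC,\quad T=\lfloor\gamma w/\ell\rfloor,\quad g=\lfloor8\delta T\rfloor+1,\quad r=\lfloor\sqrt{T/2}\rfloor.$$
For large $n$ we have $h\ge1$, and so $C\gamma^2L\le\ell\le2C\gamma^2L$. Hence $\gamma w/\ell\ge w/(2C\gamma L)\ge8$. It follows that
$$T\ge\max\Big\{8,\frac w{4C\gamma L}\Big\},\qquad r\ge\max\{2,\sqrt{T/8}\},\qquad8\delta T<g\le9T.$$
Thus (4) holds.

The number of labeled variables satisfies
$$n_0\le32\delta\ell T^2+8\ell T\le\frac{32\delta\gamma^2w^2}{\ell}+8\gamma w\le\frac{32n}C+8\gamma n\le n.$$
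Also $y_0\le n/2$, $g^2\le9gT\le n_0\le n$, and $4^\ell\le N^{4C\gamma^2}\le N^{1/4}$. For large $n$, therefore,
$$N_0\le n/2+\sqrt n\,4^\ell\le\min\{N,\ n4^\ell\}.$$

Finally,
$$d=hr\ge\frac{\gamma^{3/2}}{\sqrt{128C}}\,\Delta,\qquad\log(4N_0^5)\le2+5\log n+20C\gamma^2\Delta.$$
Fix $\gamma$ so small that $20C\gamma^2\le\gamma^{3/2}/(4\sqrt{128C})$. Since $\Delta\ge n^{1/4}$, we get $4N_0^5\le2^{d/2}$ for large $n$.

Take $\beta=\gamma^{3/2}/(2\sqrt{128C})$, so that $\beta\Delta\le d/2$. Part (ii) or (iii) of Proposition 3 gives an instance with $v_2(\mathcal F)\le y_0$. Part (i) gives $v^*>(1+\delta)y_0$. □

Slightly below the threshold for constant accuracy, the full logarithmic gap of Proposition 1(iii) remains.

**Theorem 5** *There is an absolute constant $\beta>0$ such that, for all large $n$ and every lifting with $\dim\mathcal F\le2^{\beta n^{1/4}/\sqrt{\log n}}$, some unit-cost instance with at most $n$ single-row scenarios satisfies $v^*>0$ and*
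$$v^*\ge\beta\log n\cdot v_2(\mathcal F).$$

*Proof* Choose
$$h=1,\quad C=\Big\lfloor\frac{\log n}{16}\Big\rfloor,\quad T=\Big\lfloor\frac{\sqrt n}C\Big\rfloor,\quad g=\Big\lfloor\frac{CT}{128B}\Big\rfloor,\quad r=\lfloor\sqrt{T/2}\rfloor.$$
For large $n$ these satisfy (4). Since $\ell=2C$, we have $4^\ell\le n^{1/4}$, and so
$$n_0\le8\sqrt n\,(\sqrt n/128+1)\le n,\qquad N_0\le8\sqrt n+n^{3/4}\le n.$$
Moreover, $d=r=\Theta(n^{1/4}/\sqrt{\log n})$, so $4N_0^5\le2^{d/2}$ for large $n$. As $g/(8T)=\Theta(\log n)$, parts (i) and (iii) of Proposition 3 give the result. □

*Remark 2* The risk level $k/N_0$ of these instances tends to zero, but any fixed $\epsilon\in(0,1)$ can be used instead. For large $n$ we have $k\le\epsilon N_0$. Add one variable of cost $n+1$ and $j$ scenarios that require it, where $j$ is the least nonnegative integer with $k+j=\lfloor\epsilon(N_0+j)\rfloor$. Such a $j$ exists with $N_0+j\le N_0/(1-\epsilon)+1$. Solutions of cost at most $n$ violate all the new scenarios, so the bounds of Proposition 3 continue to hold.

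*Remark 3* The costs, the risk level and the level $y_0$ are the same for all keys. The lower bounds therefore allow the lifting to depend on them. Some restriction on its dependence on the scenarios is necessary, since by Lemma 2 any lifting that contains the $N$ scenario indicators is exact. With those multipliers, however, one subproblem can involve every scenario.

### 5.5 Summary of the bounds

Fix $m\ge1$, let $n$ be large, and let $n\le N\le2^n$. Theorems 2–4 give the following requirements for a lifting to be $\delta$-accurate for $(n,N,m)$, with $\Delta$ as in (2).

| Guarantee | Least polynomial degree | Least dimension of any lifting |
|---|---|---|
| $v^*=v_2(\mathcal F)$ | $\Theta(\sqrt{n\log N})$ | $2^{\Theta(\sqrt{n\log N})}$ |
| $v^*\le(1+\delta)v_2(\mathcal F)$, $0<\delta\le1$ | $\Theta(\Delta)$ | between $2^{\Omega(\Delta)}$ and $2^{O(\Delta\log n)}$ |

For $m=1$ and $N=n$, Proposition 1(iii) and Theorem 5 show that every lifting of dimension $2^{o(n^{1/4}/\sqrt{\log n})}$ has worst-case ratio $\Theta(\log n)$. This includes the original bound $v_2^{LD}$.

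## 6 Conclusion

The nonanticipative duals of [2] have worst-case ratios $N$ and $N-k$ on equiprobable chance-constrained set covering. Nonlinear multipliers can repair the quantile-based dual but not the basic one. For scenarios with a bounded number of rows and $n\le N\le2^n$, we determined the required degree up to a constant factor at every accuracy $\delta\in[0,1]$. For exactness, we also determined the required dimension up to a constant in the exponent.

Several questions remain. For $\delta>0$, our general bounds on the dimension differ by a factor $\log n$ in the exponent. We have not determined the dependence on the number of rows when it grows with $n$. Finally, Proposition 3(iii) uses a positive violation budget, so it leaves open the required dimension for single-row scenarios with $k=0$.
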